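# Randomized differences in nonsmooth distributed resource allocation: two thresholds for the probe width

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the randomized difference-based algorithm of Geng and Zhao when the local objective functions have kinks. Each objective is the sum of a smooth strongly convex function and a Lipschitz convex function on the whole space. Its values are measured exactly, and the noise in the resource observations has a bounded density. We ask whether this noise can take the place of differentiability. The answer depends on how the probe width $\beta_k$ compares with the nonincreasing step size $\alpha_k$. If $\beta_k=o(\alpha_k^2)$, the allocations converge almost surely to the optimum for all such objectives. If the kinks are polyhedral and the dither is Bernoulli or atomless, then $\beta_k=O(\alpha_k^\kappa)$ with any $\kappa>1$ suffices. Planar examples with Bernoulli dither show that neither exponent can be lowered. A single hinge prevents convergence when $\liminf\beta_k/\alpha_k>0$. For $\beta_k=\alpha_k^\kappa$ with $1<\kappa<2$, a non-polyhedral objective traps the algorithm with high probability, given light-tailed noises, a suitable initial state and a piecewise constant step size. Without noise, the algorithm can stall however narrow the probes are.

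**Keywords** resource allocation, distributed algorithm, randomized difference, nonsmooth optimization

## 1 Introduction

In distributed resource allocation, agents that communicate only with their neighbors divide a common resource so as to minimize the sum of their private costs. Economic dispatch and demand response are typical instances. The costs in these applications often have kinks, which come from block tariffs, peak charges or exact penalties.

In [1], a continuous-time primal-dual algorithm was proposed for this problem, and in [2], nonsmooth costs were treated by means of subgradients. In [3], a stochastic approximation version was developed for random networks with noisy links and noisy resource observations. In [4], Geng and Zhao replaced the gradients in [3] by the randomized differences of [5, 6]. They proved strong consistency for strictly convex objectives with bounded and Lipschitz gradients. Their algorithm can also be run when no gradient exists, but its behavior in that case is not covered by [4].

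Gradient-free methods for nonsmooth convex functions usually rely on smoothing. In [7, 8], Gaussian or spherical perturbations make the mean difference the gradient of a smoothed objective. In [9], a second and wider perturbation is injected so that the probes rarely meet a kink. The differences of [5, 6] divide by the perturbation and lack the smoothing property; see [10] for their finite-width response in the Bernoulli case. Their convergence for nonsmooth convex functions is nevertheless asserted in [11] for a centralized recursion and in [12] for consensus optimization, with probes much wider than the step size. We do not use these assertions, and Theorem 3 shows that their analogue fails for the algorithm of [4].

Two features of [4] suggest another route. First, the function values are exact, so nothing bounds the probe width $\beta_k$ from below. Second, the noise in the resource observations enters the multipliers with the factor $\alpha_k$, and then the allocations with the factor $\alpha_k^2$. We therefore ask whether this noise keeps the probes away from the kinks, and how narrow they must be for it to do so. We are not aware of earlier work on this question. For the objectives and noises described in the abstract, our contributions are as follows.

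(i) We prove strong consistency of the unmodified algorithm when $\beta_k=o(\alpha_k^2)$. Here the noise plays the part of the second perturbation in [9]. For polyhedral kinks and Bernoulli or atomless dithers, we lower the exponent 2 to any $\kappa>1$, although the noise may then be far smaller than the probes. The reason is that an iteration whose probes straddle a kink expands volume by a factor of order $\alpha_k/\beta_k$, which cannot happen often. The counting argument is in the spirit of the folding entropy of [13]. Absolute continuity was used in [14] to keep stochastic gradient iterates off the nondifferentiability set, whereas we must control visits to a neighborhood of it.

(ii) We show by planar examples that both exponents are sharp. The main example is a convex function whose curvature makes two successive steps cancel the multiplier, so that the iterate lands at a prescribed point with an error of order $\alpha_k^2$. Thus, polyhedral and general convex objectives have different thresholds.

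Section 2 states the problem and the algorithm. Section 3 proves convergence, Section 4 gives the examples, and Section 5 concludes. Two elementary facts are collected in Appendix A.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}\{\cdot\}$ stacks vectors, and $\mathrm{vol}$ is Lebesgue measure. We write $\mathrm{sat}(t)=\max\{-1,\min\{t,1\}\}$ and $t_+=\max\{t,0\}$. The letters $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

## 2 Gradient-free algorithm for nonsmooth resource allocation

### 2.1 Problem formulation

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. The network at time $k$ has the 0–1 adjacency matrix $A_k=[a_k^{ij}]$ and the Laplacian $L_k$. Agent $i$ holds an objective $f^i$ and a resource $r^i\in\mathbb R^p$. The problem is

$$\min_{x^i\in\mathbb R^p}\ \sum_{i\in\mathcal N}f^i(x^i)\quad\text{s.t.}\quad\sum_{i\in\mathcal N}x^i=\sum_{i\in\mathcal N}r^i.\tag{1}$$

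This is the problem of [4] without local constraint sets. Polyhedral constraints can be included in $f^i$ through exact $\ell_1$ penalties [15].

### 2.2 Randomized differences

For $\Delta\in\mathbb R^p$, let $[\Delta]^{-1}$ be the vector of reciprocals of its entries. Agent $i$ draws a dither $\Delta^i_{k+1}$ and forms

$$d^i_{k+1}=s^i_k(x^i_k,\Delta^i_{k+1})[\Delta^i_{k+1}]^{-1},\qquad s^i_k(x,\Delta)=\frac{f^i(x+\beta_k\Delta)-f^i(x-\beta_k\Delta)}{2\beta_k}.\tag{2}$$

The segment joining the two evaluation points is called the probing segment. The dither is called Bernoulli if its entries equal $\pm1$ with equal probability.

**Remark 1.** For the peak charge $\max\{x_1,x_2,x_3\}$ and the Bernoulli dither, the mean of (2) at $x=0$ is $(1/4,1/4,1/4)^{\rm T}$ for every $\beta_k$. This is not a subgradient. Narrow probes therefore help only if the iterates keep away from the kinks.

### 2.3 Distributed resource allocation algorithm

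From a deterministic initial state, the algorithm of [4] proceeds by

$$\begin{cases}x^i_{k+1}=x^i_k+\alpha_k(\lambda^i_k-d^i_{k+1}),\\[2pt] \lambda^i_{k+1}=\lambda^i_k+\alpha_k\Big\{r^i+\delta^i_{k+1}-x^i_k-\sum_ja^{ij}_k\big(\lambda^i_k-\lambda^j_k-\xi^{ij}_{k+1}+\gamma^i_k-\gamma^j_k-\eta^{ij}_{k+1}\big)\Big\},\\[2pt] \gamma^i_{k+1}=\gamma^i_k+\alpha_k\sum_ja^{ij}_k(\lambda^i_k-\lambda^j_k-\xi^{ij}_{k+1}).\end{cases}\tag{3}$$

Here $\delta^i_k$ is the resource observation noise, and $\xi^{ij}_k$ and $\eta^{ij}_k$ are communication noises.

## 3 Assumptions and convergence of algorithm

**Assumption 1.** $f^i=q^i+h^i$, where $q^i$ is $\mu$-strongly convex with a Lipschitz gradient, and $h^i$ is convex and Lipschitz on $\mathbb R^p$.

**Assumption 2.** $\{A_k\}$ is i.i.d., and $\bar L=\mathrm E(L_k)$ is symmetric with a positive second-smallest eigenvalue.

**Assumption 3.** Each entry of $\Delta^i_k$ forms an i.i.d. sequence in $k$. The entries and their reciprocals are bounded, and the reciprocals have zero mean.

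**Assumption 4.** The noises have zero mean and uniformly bounded second moments. The matrices $A_k$, the noise vectors and the dither entries are mutually independent.

**Assumption 5.** $\{\alpha_k\}$ and $\{\beta_k\}$ are positive and nonincreasing, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\beta_k\to0$.

**Assumption 6.** For each $i$, $\{\delta^i_k\}$ is i.i.d. with a density bounded by $\rho<\infty$.

**Remark 2.** The Gaussian noises used in the simulations of [4] satisfy Assumptions 4 and 6. No lower bound on the variance is required.

Let $X_k$, $\Lambda_k$, $\Gamma_k$, $D_k$ and $R$ stack the local quantities, and put $\mathbf L=\bar L\otimes I_p$, $f(X)=\sum_if^i(x^i)$ and $q(X)=\sum_iq^i(x^i)$. Only differences of the $\gamma^i_k$ affect $X_k$ and $\Lambda_k$, so we subtract their average from $\Gamma_k$. Let $X^*$ be the solution of (1), and let $\mathcal F_k$ be generated by the variables used in the first $k$ iterations. With $S_k=\mathrm{col}\{X_k,\Lambda_k,\Gamma_k\}$ and $G_k=\mathrm E(D_{k+1}|\mathcal F_k)$, the algorithm reads

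$$S_{k+1}=S_k+\alpha_k(F_k+M_{k+1}),\qquad F_k=\mathrm{col}\{\Lambda_k-G_k,\ R-X_k-\mathbf L(\Lambda_k+\Gamma_k),\ \mathbf L\Lambda_k\},\tag{4}$$

where $\mathrm E(M_{k+1}|\mathcal F_k)=0$ and $\mathrm E(\|M_{k+1}\|^2|\mathcal F_k)\le C(1+\|S_k\|^2)$. Since $\mathrm E([\Delta^i_k]^{-1}(\Delta^i_k)^{\rm T})=I$, the difference $G_k-\nabla q(X_k)$ is bounded.

**Lemma 1.** Under Assumptions 1–5, $\sup_k\mathrm E\|S_k\|^2<\infty$. Moreover, almost surely $\sum_k\alpha_kM_{k+1}$ converges and $\{S_k\}$ is bounded.

*Proof.* We have $F_k=F^0(S_k)+O(1)$, where

$$F^0(S)=\mathrm{col}\{\Lambda-\nabla q(X)+\nabla q(0),\ -X-\mathbf L(\Lambda+\Gamma),\ \mathbf L\Lambda\}.$$

Following the cross-term construction of [16], let $V(S)=\|S\|^2-\epsilon X^{\rm T}\Lambda+\epsilon^{3/2}\Lambda^{\rm T}\mathbf L\Gamma$. Then

$$\nabla V^{\rm T}F^0\le-2\mu\|X\|^2-\epsilon\|\Lambda\|^2-\epsilon^{3/2}\|\mathbf L\Gamma\|^2+C\epsilon\|X\|\|S\|+C\epsilon^{3/2}\|\Lambda\|\|S\|.$$

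The last two terms are at most $\mu\|X\|^2+\frac\epsilon2\|\Lambda\|^2+C\epsilon^2\|S\|^2$, and $\|\mathbf L\Gamma\|\ge c\|\Gamma\|$. For small $\epsilon$, therefore, $V$ is positive definite and $\nabla V^{\rm T}F^0\le-cV$. Once $\alpha_k$ is small, it follows that

$$\mathrm E(V(S_{k+1})|\mathcal F_k)\le(1-c\alpha_k)V(S_k)+C\alpha_k.$$

This gives the moment bound, and hence the convergence of the martingale. The sequence $\hat S_k=S_k+\sum_{j\ge k}\alpha_jM_{j+1}$ satisfies $\hat S_{k+1}=\hat S_k+\alpha_k(F^0(\hat S_k)+O(1))$. It obeys the same inequality pathwise, and so it is bounded. ∎

When $\alpha_0$ and $\beta_0$ are small, the moment bound depends on the $h^i$ only through their Lipschitz constants and does not depend on the gain sequences.

Two iterations of (3) give

$$x^i_k=\tilde x^i_k+\alpha_{k-1}\alpha_{k-2}\,\delta^i_{k-1},\qquad k\ge2,\tag{5}$$

where $\delta^i_{k-1}$ is independent of $(\mathcal F_{k-2},\tilde x^i_k,\Delta^i_{k+1})$. Under Assumption 6, $f$ is therefore almost surely differentiable at $X_k$. The bias $e_k=G_k-\nabla f(X_k)$ satisfies

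$$\|e^i_k\|\le C\beta_k+C\,\mathrm E\big(|\varrho^i_k(x^i_k,\Delta^i_{k+1})|\,\big|\,\mathcal F_k\big),\tag{6}$$

where the bounded function $\varrho^i_k$ is

$$\varrho^i_k(x,\Delta)=\frac{h^i(x+\beta_k\Delta)-h^i(x-\beta_k\Delta)}{2\beta_k}-\nabla h^i(x)^{\rm T}\Delta.$$

Put $t_k=\sum_{j<k}\alpha_j$ and $\mathcal W_k=\{j:t_k\le t_j<t_k+1\}$.

**Lemma 2.** Let Assumptions 1–5 hold.

(a) If Assumption 6 holds and $\sum_{j\in\mathcal W_k}\alpha_j\|e_j\|\to0$ almost surely, then $X_k\to X^*$ almost surely.

(b) Suppose $h^n=0$ and put $\lambda^*=\nabla q^n(x^{n*})$. Almost surely on $\{X_k\to X^*\}$, we have $\lambda^i_k\to\lambda^*$ and $\sum_{j\in\mathcal W_k}\alpha_jG^i_j\to\lambda^*$ for every $i$.

*Proof.* We use the ODE method [17]. On the time scale $t_k$, interpolate $S_k$ linearly and $G_k$ as a step function. By Lemma 1, every sequence of time shifts tending to infinity has a subsequence along which the former converges locally uniformly and the latter weakly in $L^2_{\rm loc}$. Each limit path is bounded on $\mathbb R$ and satisfies

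$$\dot X=\Lambda-G,\qquad\dot\Lambda=R-X-\mathbf L(\Lambda+\Gamma),\qquad\dot\Gamma=\mathbf L\Lambda.\tag{7}$$

Consider a bounded solution of (7) with $X\equiv X^*$. The average multiplier is constant. Along an eigenvector of $\bar L$ with eigenvalue $\zeta>0$, the pair $(\Lambda,\Gamma)$ obeys an affine system with the Hurwitz matrix $\zeta\begin{pmatrix}-1&-1\\1&0\end{pmatrix}$. Its only bounded solution on $\mathbb R$ is its equilibrium. Thus $S$ is constant, all multipliers agree, and $G=\Lambda$. This proves (b), since there $G^n\equiv\lambda^*$.

For (a), pass to the limit in the subgradient inequality integrated over an interval. This gives $G(t)\in\partial f(X(t))$ for almost every $t$. The resulting inclusion has an equilibrium by the KKT conditions, and each equilibrium $S^*$ has first component $X^*$ and satisfies

$$\frac{\rm d}{{\rm d}t}\|S-S^*\|^2\le-2\mu\|X-X^*\|^2.$$

Hence $\|X-X^*\|^2$ is integrable on $\mathbb R$. Since $X$ is Lipschitz, $X(t)\to X^*$ as $t\to-\infty$. A subsequence of the shifts of the path towards $-\infty$ therefore converges to a solution of the inclusion with $X\equiv X^*$, that is, to an equilibrium $S^{**}$. The function $\|S(t)-S^{**}\|$ is nonincreasing and has lower limit zero at $-\infty$, so it vanishes. Every limit path thus has $X\equiv X^*$. ∎

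We first treat arbitrary kinks.

**Theorem 1.** If Assumptions 1–6 hold and $\beta_k=o(\alpha_k^2)$, then $X_k\to X^*$ almost surely from every initial state.

*Proof.* Fix an agent and a value $\Delta$ of its dither. The function $\varphi(t)=h^i(x+t\Delta)$ is convex with a bounded derivative, and almost everywhere

$$|\varrho^i_k(x+t\Delta,\Delta)|\le\varphi'(t+\beta_k)-\varphi'(t-\beta_k).$$

The integral of the right side over $\mathbb R$ is at most $C\beta_k$. By Fubini's theorem, the integral of $|\varrho^i_k(\cdot,\Delta)|$ over a ball of radius $b$ is at most $C\beta_kb^{p-1}$. Taking $b=K\alpha_{k-1}\alpha_{k-2}$ and using (5) and (6), we obtain

$$\mathrm E(\|e^i_k\|\,|\,\mathcal F_{k-2})\le C\beta_k+C\rho K^{p-1}\beta_k/\alpha_k^2+C\,\mathbb P(\|\delta^i_1\|>K).$$

Letting $k\to\infty$ and then $K\to\infty$ shows that the left side tends to zero. Proposition A1 yields the hypothesis of Lemma 2(a). ∎

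We now turn to polyhedral kinks. Fix an agent, omit its superscript, and let

$$h(x)=\max_{1\le l\le m}(g_l^{\rm T}x+c_l).$$

Let $\mathcal C_l$ be the set on which the $l$th piece attains the maximum. Call $\Delta$ *$\vartheta$-regular* if every difference $g=g_l-g_{l'}$ satisfies either $g^{\rm T}\Delta=g^{\rm T}[\Delta]^{-1}=0$ or $|g^{\rm T}[\Delta]^{-1}|\ge\vartheta$. If the dither is Bernoulli or has atomless entries, it is $\vartheta$-regular with probability tending to one as $\vartheta\downarrow0$.

Put $T_k(x,\Delta)=x-\alpha_ks_k(x,\Delta)[\Delta]^{-1}$, so that

$$x_{k+1}=T_k(x_k,\Delta_{k+1})+\alpha_k\lambda_k.\tag{8}$$

**Lemma 3.** Let Assumptions 1, 3 and 5 hold, let $\beta_k/\alpha_k\to0$, and fix $\vartheta>0$. For all large $k$, every $\vartheta$-regular value $\Delta$ of the dither, all $l,l'$ and every Borel set $\mathcal E$,

$$\mathrm{vol}\{x:x+\beta_k\Delta\in\mathcal C_l,\ x-\beta_k\Delta\in\mathcal C_{l'},\ T_k(x,\Delta)\in\mathcal E\}\le2\,\mathrm{vol}\,\mathcal E.$$

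If $(g_l-g_{l'})^{\rm T}\Delta\ne0$, the factor 2 can be replaced by $4\beta_k/(\vartheta\alpha_k)$.

*Proof.* The map $T_k(\cdot,\Delta)$ preserves each line $\{x+t[\Delta]^{-1}:t\in\mathbb R\}$. The contribution of $q$ to $s_k(\cdot,\Delta)$ is Lipschitz uniformly in $k$. On the part of the line selected by the two cell conditions, the map therefore has the form

$$t\mapsto\Big(1-\frac{\alpha_k}{2\beta_k}(g_l-g_{l'})^{\rm T}[\Delta]^{-1}\Big)t+\psi(t),$$

where $\psi$ is $C\alpha_k$-Lipschitz. For large $k$, it multiplies distances by at least $1/2$ under the first alternative of regularity, and by at least $\vartheta\alpha_k/(4\beta_k)$ under the second. Integrating over the lines proves the lemma. ∎

**Theorem 2.** Let Assumptions 1–6 hold. Suppose that each $h^i$ is a maximum of finitely many affine functions, and that each dither is Bernoulli or has atomless entries. If $\beta_k=O(\alpha_k^\kappa)$ for some $\kappa>1$, then $X_k\to X^*$ almost surely from every initial state.

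*Proof.* Let $I_j$ indicate that $h$ is not affine on the probing segment of iteration $j$. By (6),

$$\|e_j\|\le C\beta_j+C\,\mathrm E(I_j|\mathcal F_j).$$

In view of Proposition A1 and Lemma 2(a), it suffices to prove that $\sum_{j\in\mathcal W_k}\alpha_jI_j\to0$. Note that if $I_j=1$, convexity gives $(g_l-g_{l'})^{\rm T}\Delta_{j+1}>0$ for any cells containing the two probes.

Fix integers $N>2p/(\kappa-1)$ and $\ell>N$, and numbers $K,\vartheta>0$. Let $\mathcal B_k$ be the event on which the following four conditions hold:

- $\|\lambda_{j+1}-\lambda_j\|\le K\alpha_j$ for $k\le j\le k+\ell$;
- $\|x_{k+\ell+2}-x_k\|\le1$;
- $\Delta_{k+3},\dots,\Delta_{k+\ell+2}$ are $\vartheta$-regular;
- $I_{k+2}+\dots+I_{k+\ell+1}\ge N$.

Given $\mathcal F_k$, Eq. (8) shows that $\mathcal B_k$ is determined by this agent's dithers and by $\lambda_{k+1},\dots,\lambda_{k+\ell+1}$. Conditionally on $\mathcal F_j$ and on all dithers, $\lambda_{j+1}$ has a density bounded by $\rho\alpha_j^{-p}$. Hence, given $\mathcal F_k$ and the dithers, these multipliers have a joint density bounded by

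$$\prod_{j=k}^{k+\ell}\rho\alpha_j^{-p}.\tag{9}$$

This bound holds whatever feedback passes through the network.

We estimate the volume of the multiplier sequences that realize $\mathcal B_k$. The first condition implies $\|\lambda_{k+2}-\lambda_k\|\le2K\alpha_k$. It confines $(\lambda_{k+2},\dots,\lambda_{k+\ell+1})$ to a set of volume at most

$$C\alpha_k^p\prod_{j=k+2}^{k+\ell}\alpha_j^p.\tag{10}$$

Fix these multipliers. The maps (8) for $k+2\le j\le k+\ell+1$ are then fixed, and their probes visit one of at most $m^{2\ell}$ sequences of pairs of cells. For each sequence, apply Lemma 3 backwards from the unit ball around $x_k$. At least $N$ of the factors are $O(\alpha_{k+1}^{\kappa-1})$, and the others are at most 2. The admissible values of $x_{k+2}$ thus have volume at most $C\alpha_{k+1}^{N(\kappa-1)}$.

Since $x_{k+2}$ is a fixed vector plus $\alpha_{k+1}\lambda_{k+1}$, the admissible values of $\lambda_{k+1}$ have volume at most $C\alpha_{k+1}^{N(\kappa-1)-p}$. Multiplying by (9) and (10), we get

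$$\mathbb P(\mathcal B_k|\mathcal F_k)\le C\alpha_{k+1}^{N(\kappa-1)-2p}\to0,$$

where $C$ depends on $\ell$, $K$ and $\vartheta$.

By (4) and Chebyshev's inequality, for large $k$ the first two conditions fail with conditional probability at most $C_\ell(1+\|S_k\|^2)/K^2$. The third fails with probability tending to zero as $\vartheta\downarrow0$. Put $U_k=\ell^{-1}\sum_{j=k+2}^{k+\ell+1}I_j$. Using Lemma 1 and letting $K\to\infty$ and $\vartheta\downarrow0$, we find

$$\limsup_{k\to\infty}\mathrm E(U_k|\mathcal F_k)\le N/\ell\quad\text{almost surely}.$$

Since $\alpha_j$ is nonincreasing and tends to zero,

$$\sum_{j\in\mathcal W_k}\alpha_jI_j\le\sum_{j\in\mathcal W_k}\alpha_jU_j+o(1).$$

By Proposition A1, the upper limit of the right side is at most $N/\ell$. As $N$ does not depend on $\ell$, letting $\ell\to\infty$ completes the proof. ∎

## 4 Examples

Throughout this section the dither is Bernoulli and $f^i(x)=\frac12\|x\|^2$ for $i\ge2$. The network is arbitrary subject to Assumption 2.

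**Example 1** (noise is needed). Let $p=3$ and $v=(1,2,3)^{\rm T}$, and let $\Pi$ project onto $v^\perp$. No plane spanned by two sign vectors contains $v$, so the eight vectors $\Pi\Delta$ with $\Delta\in\{\pm1\}^3$ have different directions. Set

$$g_\Delta=v+\Big(K-\frac{v^{\rm T}\Delta}{\|\Pi\Delta\|}\Big)\frac{\Pi\Delta}{\|\Pi\Delta\|},\qquad h^1(x)=\max_\Delta g_\Delta^{\rm T}x.$$

For large $K$, we have $h^1(\Delta)=K\|\Pi\Delta\|=h^1(-\Delta)$ for every sign vector. Take $q^1=\frac12\|x\|^2$, $r^i=0$ and $S_0=0$. Without noise, all randomized differences vanish, and $S_k\equiv0$ for every choice of $\beta_k$. This state is not optimal, because $h^1(-v)<0$ implies $0\notin\partial h^1(0)$. By Theorem 2, an arbitrarily weak Gaussian resource noise restores convergence when $\beta_k=O(\alpha_k^\kappa)$ with $\kappa>1$.

**Example 2** (the exponents are sharp). Let $p=2$, $v_1=(1,1)^{\rm T}$ and $v_2=(1,-1)^{\rm T}$. Iteration $k$ has *type* $\tau_k\in\{1,2\}$ if $\Delta^1_{k+1}=\pm v_{\tau_k}$. The types are i.i.d. and equiprobable. Define linear forms $u$, $z$ and $\omega$ by

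$$u(v_1)=1,\quad u(v_2)=\sqrt2,\qquad z(v_1)=\sqrt2,\quad z(v_2)=1,\qquad\omega=z-\tfrac{2\sqrt2}3u.$$

Then $u(\nabla u)=3/2$, $\omega(\nabla u)=0$, $\omega(\nabla z)=1/6$ and $|\omega(x)|\le\|x\|$. Take $q^1=\frac12(u^2+z^2)$, $r^1=0$, and $r^i=\lambda^0$ for $i\ge2$, where $\lambda^0$ is chosen below. Write $u_k$, $z_k$ and $\omega_k$ for the values of the forms at $x^1_k$.

Suppose that $h^1=\varphi(u)+mz+\text{const}$ on both possible probing segments, and put

$$\mathsf D_\tau(u)=\frac{\varphi(u+\sqrt\tau\beta_k)-\varphi(u-\sqrt\tau\beta_k)}{2\sqrt\tau\beta_k},\qquad B_k=\mathsf D_1(u_k)-\mathsf D_2(u_k).$$

With $\tau=\tau_k$, we have $d^1_{k+1}=\{u(v_\tau)(u_k+\mathsf D_\tau(u_k))+z(v_\tau)(z_k+m)\}v_\tau$. Therefore,

$$u_{k+1}=u_k+\alpha_k\big(P_k-\tau_k\mathsf D_{\tau_k}(u_k)-\tau_ku_k\big),\qquad P_k=u(\lambda^1_k)-\sqrt2(z_k+m),\tag{11}$$

$$\omega(G^1_k)=\tfrac{\sqrt2}6B_k+\tfrac16(z_k+m).\tag{12}$$

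The term $B_k$ is a spurious force along the kink. The next two theorems exploit it, and both hold with or without Assumption 6.

**Theorem 3.** Let $p=2$, let the dither be Bernoulli, and let Assumptions 2–5 hold. If $\liminf\beta_k/\alpha_k>0$, there is a problem satisfying Assumption 1, with polyhedral $h^i$, for which $\mathbb P(X_k\to X^*)=0$ from every initial state.

*Proof.* Choose $J>0$ with $J\alpha_k\le\beta_k/40$ for large $k$. Let $h^1=J|u|$ and $\lambda^0=\frac J3\nabla u$. Then $x^{1*}=0$, $\lambda^*=\lambda^0$, and $\mathsf D_\tau(u)=J\,\mathrm{sat}(u/(\sqrt\tau\beta_k))$.

Suppose $X_k\to X^*$. By Lemma 2(b), $P_k-\tau_ku_k\to J/2$, so this quantity eventually lies in $[J/4,3J/4]$. The map $u\mapsto u-\alpha_k\tau\mathsf D_\tau(u)$ is nondecreasing.

By (11), a negative $u_k$ increases by at least $J\alpha_k/4$, and a nonnegative one stays nonnegative. Hence eventually $u_k\ge0$. Likewise, $u_k\le\beta_k$ implies $u_{k+1}\le\beta_k$, while $u_k\ge\beta_k$ implies $u_{k+1}\le u_k-J\alpha_k/4$. Thus,

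$$(u_{k+1}-\beta_{k+1})_+\le(u_k-\beta_k)_++\beta_k-\beta_{k+1}-\tfrac J4\alpha_k1_{\{u_k\ge1.1\beta_k\}},$$

and so $\sum_k\alpha_k1_{\{u_k\ge1.1\beta_k\}}<\infty$.

When $t=u_k/\beta_k\in[0,1.1]$, we have $B_k\ge Jt/5$ and $u(G^1_k)\le5Jt/4+o(1)$. By Lemma 2(b), the weighted sums of $u(G^1_j)$ over $\mathcal W_k$ tend to $J/2$. It follows that

$$\liminf_{k\to\infty}\sum_{j\in\mathcal W_k}\alpha_jB_j\ge2J/25.$$

But $\omega(\lambda^0)=0$, so (12) and Lemma 2(b) force these sums to tend to zero. This is a contradiction. ∎

**Remark 3.** Let $\alpha_k=(k+1)^{-\theta}$ and $\beta_k=(k+1)^{-\nu}$ with $\theta\in(1/2,1]$ and $\nu>0$. In the planar Bernoulli case under Assumptions 1–6, Theorems 2 and 3 show that all polyhedral problems are solved if and only if $\nu>\theta$. The gains suggested for smooth objectives in [4, Remark 4] have $\nu<\theta$.

**Theorem 4.** Let $p=2$, let the dither be Bernoulli, and let $1<\kappa<2$. Suppose that Assumptions 2–4 hold and that the noise moments of each order are uniformly bounded. For $j=j_0,j_0+1,\dots$, let stage $j$ consist of $8^j$ iterations with $\alpha_k=8^{-j}$ and $\beta_k=\alpha_k^\kappa$. For each large $j_0$, there are a problem satisfying Assumption 1 and an initial state such that

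$$\mathbb P\big(\inf_k\|X_k-X^*\|>0\big)\ge1-C2^{-j_0}.$$

*Proof.* These gains satisfy Assumption 5. We confine $x^1_k$ to a small region by placing one barrier around it for each stage. Constants below do not depend on $j_0$, and $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$.

*Step 1: the objective.* Fix $\ell$ with $(31/32)^{\lfloor\ell/5\rfloor}\le10^{-3}$, and put $H=100\ell$. For $j\ge j_0$ and $\sigma=\pm1$, set

$$\varepsilon_j=8^{-j(\kappa-1)},\qquad m_j=2^{1-j_0}-2^{-j},\qquad y^{j\sigma}=1+\sigma\varepsilon_j/2.$$

Define the convex function $\varphi_{j\sigma}$ by $\varphi_{j\sigma}(0)=0$ and

$$\varphi_{j\sigma}'(u)=H\,\mathrm{sat}\Big(\frac{8^ju-y^{j\sigma}}H\Big)+\mathrm{sgn}\,u.$$

Let

$$h^1=\sup_{j\ge j_0,\ \sigma=\pm1}\{\varphi_{j\sigma}(u)+\sigma m_jz-m_j^2/2\}.\tag{13}$$

This function is convex and Lipschitz, uniformly in $j_0$. Its term $(j,\sigma)$ equals

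$$(H+1)|u|+z^2/2-(z-\sigma m_j)^2/2+O(8^{-j}).$$

For large $j_0$, the following statements hold.

- (F1) A term with index $l$ can attain the supremum only if $|z|<m_{l+1}-2^{-l}/8$.
- (F2) If $|z|\le m_j+2^{-j}/8$, the supremum is attained, and only by terms with index $l\le j$.
- (F3) If $|z-\sigma m_j|\le2^{-j}/8$, it is attained only by the term $(j,\sigma)$.

For (F1), compare with the term $(l+1,\mathrm{sgn}\,z)$, and for (F2), with the term $(j,\mathrm{sgn}\,z)$. The squared distances differ by at least $4^{-l}/8$ and $4^{-j}/8$, respectively, which dominate the errors. Statement (F3) follows from (F1), (F2) and a comparison with $(j,-\sigma)$.

Choose $\lambda^0$ with $u(\lambda^0)=H/4$ and $\omega(\lambda^0)=10^{-4}$. Start from $x^1_0=0$, $x^i_0=\lambda^0$ for $i\ge2$, and $\lambda^i_0=\lambda^0$, $\gamma^i_0=0$ for all $i$.

Every $g\in\partial f^1(x)$ satisfies $|\omega(g)|\le(|z(x)|+2^{1-j_0})/6$. Optimality requires $\lambda^0-x^{1*}/(n-1)\in\partial f^1(x^{1*})$, so $\|x^{1*}\|\ge c$ for large $j_0$. It therefore suffices to show that, with the stated probability, throughout every stage $j$ including its endpoint,

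$$Z_k:=|z_k|+4|u_k|\le m_j+2^{-j}/16.\tag{14}$$

*Step 2: the noises and multipliers.* For $k\ge\ell$, put

$$Y_k=0.14\cdot1_{\{(\tau_{k-6},\dots,\tau_{k-1})=(1,1,1,1,1,2)\}}-1_{\{\tau_{k-\ell},\dots,\tau_{k-1}\text{ contain no five consecutive ones}\}}.$$

Then $\mathrm EY_k\ge0.14/64-10^{-3}\ge10^{-3}$. We work on the event that, in every stage $j$:

- all noise vectors have norm at most $8^{j(1-\kappa/2)}$;
- over every interval of iterations, $\|\sum\alpha_kM_{k+1}\|$ and $|\sum\alpha_k(Y_k-\mathrm EY_k)|$ are at most $2^{-j}/100$.

These conditions fail in stage $j$ with probability $O(2^{-j})$. For the first, use a high moment. For the second, use Lemma 1 and Doob's inequality, splitting the $Y_k$ into residue classes modulo $\ell$.

Until (14) is first violated, $\|x^1_k\|=O(2^{-j_0})$. The deviations of all other variables from their initial values obey a linear mean recursion with input $x^1_k$. Its matrix is Hurwitz. Indeed, with zero input, the squared norm of the deviations has derivative

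$$-2\sum_{i\ge2}\|x^i-\lambda^0\|^2-2\Lambda^{\rm T}\mathbf L\Lambda.$$

If this vanishes identically, then $\lambda^n\equiv\lambda^0$, all multipliers equal $\lambda^0$, and $\Gamma\equiv0$. Proposition A2 now bounds these deviations by $O(2^{-j_0})$. Up to the first violation, we thus have in stage $j$

$$\lambda^1_k=\lambda^0+o(1),\qquad\|\lambda^1_{k+1}-\lambda^1_k\|=O(8^{-j\kappa/2})=o(\varepsilon_j),\qquad\|x^1_{k+1}-x^1_k\|=O(8^{-j}).\tag{15}$$

Call the set $\{|Z-m_j|\le2^{-j}/16\}$ the *band* of stage $j$.

*Step 3: far from the kink.* Suppose that $x^1_k$ is in the band and $|u_k|>3H8^{-j}$. On the probing segment, (F2) excludes the indices $l>j$. If an index $l<j$ attains the supremum at a point of the segment, then (F1) gives $4|u|\ge2^{-l}/16$ there. Every maximizing term therefore has $|u|\ge(H+2)8^{-l}$, and its derivative in $u$ is $(H+1)\,\mathrm{sgn}\,u_k$. Consequently,

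$$u_{k+1}-u_k=8^{-j}\big(H/4-\tau_k(H+1)\,\mathrm{sgn}\,u_k+o(1)\big),\qquad|z_{k+1}-z_k|\le2H8^{-j}.$$

Thus $|u_k|$ decreases by at least $H8^{-j}/2$, and $Z_{k+1}\le Z_k$.

*Step 4: near the kink.* Suppose that $x^1_k$ is in the band and $y_k=8^ju_k$ satisfies $|y_k|\le3H$. Put $\sigma=\mathrm{sgn}\,z_k$, $\varepsilon=\varepsilon_j$ and $y^0=y^{j\sigma}$. By (F3), Eqs. (11) and (12) apply with $\varphi=\varphi_{j\sigma}$. By (15), $P_k=H/4+o(1)$ and $P_{k+1}-P_k=o(\varepsilon)$.

An iteration of type 1 gives $|y_{k+1}|\le(|y_k|-H)_++H/4+5$, and one of type 2 gives $|y_{k+1}|\le5H/4+6$. Hence $|y_k|\le3H$ persists, with the same $\sigma$, while the iterate remains in the band. When $|y_k|\le H-3$, the probes lie in the quadratic range of $\varphi_{j\sigma}-|u|$, and (11) becomes

$$y_{k+1}=\begin{cases}P_k+y^0-\mathrm{sat}(y_k/\varepsilon)+o(\varepsilon),&\tau_k=1,\\[2pt] P_k+2y^0-y_k-2\,\mathrm{sat}\big(y_k/(\sqrt2\varepsilon)\big)+o(\varepsilon),&\tau_k=2.\end{cases}\tag{16}$$

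The first line records $P_k$ in the state, and the second then cancels it.

Put $\hat y_k=y_k-(P_k+y^0-1)$. Substitution in (16) gives the following transitions among four classes of states.

| Class | Definition | After type 1 | After type 2 |
|---|---|---|---|
| I | $\hat y_k=o(\varepsilon)$ | I | III |
| II | $\hat y_k\ge1/3$ | I | IV |
| III | $y_k=\sigma\varepsilon/2+o(\varepsilon)$ | II | II |
| IV | $y_k\le-1/4$ | II | II |

In particular, type 2 sends classes I and II to $y_{k+1}=\sigma\varepsilon/2-\hat y_k+o(\varepsilon)$. The errors $o(\varepsilon)$ do not accumulate. Class I is always entered with the saturation exactly equal to 1, and class III is entered only from class I.

Starting from $|y|\le3H$, three iterations of type 1 give $|y|\le3H/4+15\le H-3$. A fourth gives $y\in[H/5,H/3]$, and a fifth gives class I. Thereafter the quantity $|\hat y|$ in classes I and II, or $|y|$ in classes III and IV, grows by at most 5 per iteration. Since $H=100\ell$, the table remains applicable for the next $\ell$ iterations.

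In class III, we have $\sigma B_k=\frac12(1-1/\sqrt2)+o(1)\ge0.14$. In the other three classes $B_k=0$, and in any case $|B_k|\le1$. Therefore,

$$\sigma B_k\ge Y_k\tag{17}$$

after the first $\ell$ iterations spent near the kink.

*Step 5: the band cannot be crossed.* Each stage starts below its band, because successive bands are disjoint and increasing. A first violation of (14) thus requires a stay in the band during which $Z_k$ increases by at least $2^{-j}/8-O(8^{-j})$.

By Step 3, there is no increase before $|y_k|\le3H$. Afterwards, $Z_k=\sigma\omega_k+O(8^{-j})$. By (4), (12), (17) and Step 2, the remaining increase is at most

$$\sum\alpha_k\Big(10^{-4}-\tfrac{\sqrt2}6\,10^{-3}+o(1)\Big)+2^{-j}/50+O(8^{-j}).$$

The sum is nonpositive, which gives a contradiction. This proves (14) and the theorem. ∎

## 5 Conclusion

The resource observation noise lets the algorithm of [4] solve nonsmooth strongly convex problems, provided that its probes are narrow enough. Under the stated assumptions, the critical power of the step size is 1 for polyhedral kinks and 2 for general convex kinks. The sharpness of the second exponent was proved with piecewise constant step sizes. For pure power gains and non-polyhedral objectives, the range $\theta<\nu\le2\theta$ remains undecided. Noisy function values and projections onto local constraint sets are also not covered, since a projection can place positive probability on a kink.

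## Appendix A

**Proposition A1.** Fix integers $l\le m$. If the variables $\chi_k$ are uniformly bounded and $\mathcal F_{k+m}$-measurable, and $\sum_k\alpha_k^2<\infty$, then $\sum_k\alpha_k(\chi_k-\mathrm E(\chi_k|\mathcal F_{k+l}))$ converges almost surely.

*Proof.* For each $l<j\le m$, the series $\sum_k\alpha_k(\mathrm E(\chi_k|\mathcal F_{k+j})-\mathrm E(\chi_k|\mathcal F_{k+j-1}))$ is a martingale bounded in $L^2$. Summing over $j$ gives the result. ∎

**Proposition A2.** Let $\mathcal A$ be Hurwitz, $\chi_0=0$, and $\chi_{k+1}=\chi_k+\alpha_k(\mathcal A\chi_k+b_k+M_{k+1})$. Put $N_k=\sum_{j<k}\alpha_jM_{j+1}$. If $\sup_k\alpha_k$ is sufficiently small, then

$$\|\chi_k\|\le C\big(\max_{j<k}\|b_j\|+\max_{j\le k}\|N_j\|\big),$$

where $C$ depends only on $\mathcal A$.

*Proof.* In the norm given by a quadratic Lyapunov function, $I+\alpha_k\mathcal A$ has norm at most $1-c\alpha_k$. The sequence $\chi_k-N_k$ obeys the noiseless recursion with input $b_k+\mathcal AN_k$, and the bound follows by induction. ∎
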